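# The Exact Worst-Case Loss of the Inner Bound for Broadcast Channel Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Managoli and Prabhakaran gave an inner bound on the rates of communication and pairwise shared randomness needed to synthesise a two-user broadcast channel. We determine exactly how far this bound can be improved, in the worst case over channels with finite alphabets. For each rate triple with positive communication rate, we find all triples that must lie in the inner bound whenever the first triple is achievable. They form an explicit polyhedron. In particular, at shared randomness rates $R_1,R_2>0$, the supremum of the bound's excess communication rate is $R_1R_2/(R_1+R_2)$. For channels without an input it is $\min\{R_1,R_2\}/2$. The channels that approach these values are built from random graphs and have growing alphabets.

## I. Introduction

### A. Motivation and Related Works

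In *channel synthesis*, a terminal that observes an i.i.d. input helps other terminals produce outputs that look, in total variation, as though they came from a prescribed memoryless channel. The case with no input goes back to Wyner [4]. Bennett et al. [5] treated one output terminal with unlimited common randomness, and Cuff [3] found the trade-off between communication and common randomness.

Kurri, Prabhakaran and Sarwate [2] replaced common randomness by independent *keys*, each shared between a coordinator and one output terminal. They gave an inner bound and listed the trade-off between communication and key rates as an open problem. Managoli and Prabhakaran [1] extended the bound to broadcast channels with an input and showed that it is tight in several special cases. Neither paper bounds its distance from the rate region for general channels at finite key rates.

We determine this distance in the worst case. One half of the result is a converse that holds for every channel and limits how much any code can gain over the inner bound. The other half is a family of channels that approaches every constraint of this converse simultaneously. The answer depends on the input: with very unequal keys, an input nearly doubles the worst-case loss. We do not characterise the rate region of each individual channel.

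The inner bound resembles Marton's region and the Zhang–Berger region. Those were recently shown not to be tight by Huang, Liu and Liu [6] and by Brolin, Chen and Liu [7], using computer-assisted two-letter examples. Our arguments do not use theirs. Our converse follows Cuff's method [3]. Our code uses the familiar fact that a multiset has less entropy than a sequence (see [8]). The main technical step, Lemma 7, shows that a random graph constrains *every* choice of auxiliary random variables. Its use of Poisson sampling and Jensen's inequality is borrowed from one-shot coding theorems [9], [10].

### B. Notation

- $[m]=\{1,\dots,m\}$, logarithms are to base 2, and $h$ is the binary entropy function.
- $S=(X,Y,Z)$.
- A p.m.f. evaluated at random variables, such as $p(Z|U,V)$, is a random variable.

## II. Problem Statement

Fix $q=q_Xq_{YZ|X}$ on finite alphabets. Terminal $P_1$ observes $X^n$, i.i.d. according to $q_X$. It shares a key $\Theta_1$ with $P_2$ and a key $\Theta_2$ with $P_3$. The key $\Theta_j$ is uniform on $[2^{nR_j}]$, and $X^n,\Theta_1,\Theta_2$ are independent. $P_1$ broadcasts a message $M\in[2^{nR}]$. Then $P_2$ generates $Y^n$ from $(M,\Theta_1)$ and $P_3$ generates $Z^n$ from $(M,\Theta_2)$. Each terminal has private randomness.

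A triple $(R,R_1,R_2)$ is *achievable* if the total variation distance between the law of $S^n$ and $q^{\otimes n}$ can be made to vanish as $n\to\infty$. The *rate region* $\mathcal R(q)$ is the closure of the set of achievable triples. It is convex by time sharing. Key bits can always be replaced by message bits, since $P_1$ can draw them itself and broadcast them.

Let $\mathcal D(q)$ be the set of p.m.f.s $p_{UVWX}\,p_{Y|UV}\,p_{Z|UW}$ on finite alphabets with $p_S=q$. For such a p.m.f. put
$$
\begin{aligned}
a&=I(V;W|U)+I(U,V,W;X), & b&=I(U;S),\\
c_1&=I(U,V;S), & c_2&=I(U,W;S),\\
d&=I(V;W|U)+I(U,V,W;S).
\end{aligned}
$$
Let $\mathcal S(q)$ be the closure of the set of nonnegative triples that satisfy, for some $p\in\mathcal D(q)$,
$$
\begin{gathered}
R\ge a,\qquad 2R\ge a+b,\qquad R+R_1\ge c_1,\qquad R+R_2\ge c_2,\\
R+R_1+R_2\ge d,\qquad 2R+R_1+R_2\ge d+b .
\end{gathered}\tag{1}
$$
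The inner bound [1, Theorem 1] states that $\mathcal S(q)\subseteq\mathcal R(q)$. When there is *no input*, that is $|\mathcal X|=1$, it is the bound of [2, Theorem 1].

For nonnegative triples $\mathbf r$ and $\mathbf r'$, we say that $\mathbf r$ *guarantees* $\mathbf r'$ over a class of channels if
$$\mathbf r\in\mathcal R(q)\ \Longrightarrow\ \mathbf r'\in\mathcal S(q)\qquad\text{for every }q\text{ in the class}.$$
We write $R^*_q(R_1,R_2)$ and $R^{\rm in}_q(R_1,R_2)$ for the least communication rates in $\mathcal R(q)$ and $\mathcal S(q)$ at the given key rates.

## III. Results

### A. General Channels

**Theorem 1.** *Let $R>0$ and $\Delta=R'-R$. The triple $(R,R_1,R_2)$ guarantees $(R',R_1',R_2')$ over all finite-alphabet channels if and only if there is a $\lambda\in[0,1]$ such that*
$$
\begin{aligned}
2\Delta&\ge\lambda R_2+(1-\lambda)R_1,\\
\Delta+R_1'&\ge R_1+\lambda R_2,\\
\Delta+R_2'&\ge R_2+(1-\lambda)R_1,\\
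\Delta+R_1'+R_2'&\ge R_1+R_2 .
\end{aligned}\tag{2}
$$
*The "if" part also holds for $R=0$.*

Informally, $\lambda$ is the fraction of time for which the role of $\Theta_2$ is given to the common auxiliary $U$. For the remaining time, $U$ takes the role of $\Theta_1$.

**Corollary 1.** *If $R_1+R_2>0$, then, with the supremum over all finite-alphabet channels,*
$$\sup_q\big[R^{\rm in}_q(R_1,R_2)-R^*_q(R_1,R_2)\big]=\frac{R_1R_2}{R_1+R_2}.$$

*Proof.* With $R_j'=R_j$, the conditions (2) reduce to $\Delta\ge\max\{\lambda R_2,(1-\lambda)R_1\}$. The right side is smallest at $\lambda=R_1/(R_1+R_2)$. ∎

### B. Channels with No Input

**Theorem 2.** *Let $R>0$ and $K=R+\min\{R_1,R_2\}$. The triple $(R,R_1,R_2)$ guarantees $(R',R_1',R_2')$ over all finite-alphabet channels with no input if and only if*
$$2R'\ge K,\qquad R'+R_1'\ge K,\qquad R'+R_2'\ge K.\tag{3}$$
*The "if" part also holds for $R=0$.*

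**Corollary 2.** *Let $\mu=\min\{R_1,R_2\}$. For channels with no input, at key rates $(R_1,R_2)$,*
$$R^{\rm in}_q\le\max\{R_q^*,\,(R_q^*+\mu)/2\},\qquad \sup_q\big[R^{\rm in}_q-R^*_q\big]=\mu/2 .$$

*Proof.* With $R_j'=R_j$, (3) reads $R'\ge\max\{R,(R+\mu)/2\}$. For the supremum, let $R\downarrow0$. ∎

Both theorems are proved in Section V.

## IV. Special Cases and An Example

### A. Special Cases

*1) One key is absent.* If $R_1=0$ or $R_2=0$, Theorem 1 with $\Delta=0$ shows that the inner bound is tight for every channel.

*2) No input and a small key.* By Corollary 2, the bound of [2] is tight whenever $R_q^*\ge\min\{R_1,R_2\}$.

*3) Extra keys.* Giving the inner bound larger keys can reduce the worst-case loss to $\min\{R_1,R_2\}/2$, but no further. For example, for all $\varepsilon>0$ and $L<\infty$, Theorem 2 gives a channel with $(\varepsilon,1,1)\in\mathcal R$ and $(1/2,L,L)\notin\mathcal S$.

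*4) Unlimited keys.* The choice $V=Y$, $W=Z$ is admissible for every $p_{U|XYZ}$. It turns the upper bound on the minimum communication rate in [1, Corollary 1] into the lower bound of [1, Theorem 2]. Those two bounds therefore coincide, and for any fixed channel the loss disappears once both keys are large enough.

### B. An Example: A Channel with Forbidden Pairs

Let $k$ be a large power of 4, and let $r_1,r_2$ be integers with $5\log k\le r_2\le r_1\le k$. Put
$$\beta=2^{-k},\qquad N_j=2^{k+r_j},\qquad \mathcal Y=[N_1],\qquad\mathcal Z=[N_2].$$
Fix a bipartite graph $G\subseteq\mathcal Y\times\mathcal Z$ with $\beta N_1N_2$ edges.

The input is $X=(X',X'')$. Here $X'$ and $X''$ are independent, uniformly random subsets of $\mathcal Y$ and $\mathcal Z$, of sizes $\beta N_1$ and $\beta N_2$. A pair $(y,z)$ is *allowed* for $X$ if
$$y\notin X',\qquad z\notin X'',\qquad (y,z)\notin G.$$
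The channel outputs a uniformly random allowed pair. In the *no-input version*, $X'$ and $X''$ are empty. In both versions at least a fraction $1-3\beta$ of all pairs is allowed, so
$$H(Y,Z)\ge\log N_1N_2-1.\tag{4}$$

These channels can be synthesised with almost no communication.

**Lemma 1.** *For both versions and every $G$,*
$$(31/k,\ r_1+2\log k+2,\ r_2+2\log k+2)\in\mathcal R.$$

The single-letter bound cannot do the same. For $p\in\mathcal D$, define
$$J=I(V;W|U)+I(U;Y,Z),\qquad J_1=I(U,V;Z),$$
and let $\rho_j=r_j-4\log k$.

**Lemma 2.** *There is an absolute constant $C$ such that, for all large $k$, the graph $G$ can be chosen so that every $p\in\mathcal D$, for either version, satisfies*
$$
\begin{aligned}
J+5&\ge(1-\delta)\rho_2,\\
\rho_2(J+5)+(\rho_1-\rho_2)(J_1+3)&\ge(1-\delta)\rho_1\rho_2,
\end{aligned}\tag{5}
$$
*where $\delta=\big(I(U,V,W;Y,Z)+C\log k\big)/k$.*

Roughly, either $(U,V)$ carries $r_2$ bits about the other terminal's output, or $J$ is at least $r_1$. The input makes the first alternative costly. It forces $(U,V)$ to carry $r_1$ bits about its own output as well.

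**Lemma 3.** *For the version with an input, let $p\in\mathcal D$ and $\kappa=1+2\log(1+a)$. Then*
$$c_1\ge r_1+J_1-\kappa,\qquad c_2\ge r_2-\kappa,\qquad I(U,V,W;Y,Z)\ge r_1+r_2-\kappa .$$

*Proof.* Let $\mathcal A$ and $\mathcal B$ be the supports of $p_{Y|UV}(\cdot|U,V)$ and $p_{Z|UW}(\cdot|U,W)$. Given $(U,V,W)$, the variables $X,Y,Z$ are independent. Hence $X'$ misses $\mathcal A$ and $X''$ misses $\mathcal B$. At most a fraction $(1-\beta)^{|\mathcal A|+|\mathcal B|}$ of the inputs does so. Since $X$ is uniform,
$$a\ge I(U,V,W;X)\ge\beta\,\mathbb E\big[|\mathcal A|+|\mathcal B|\big].$$
By Jensen's inequality, $H(Y|U,V)$ and $H(Z|U,W)$ are each at most $k+\log(1+a)$. Also $H(Z|U,V)\le k+r_2-J_1$ and $H(Y|U,W)\le k+r_1$. Subtracting the appropriate two conditional entropies from (4) gives each claim. ∎

Lemmas 1 and 2 are proved in Appendices B and C.

## V. Proofs

### A. Proof of the Guarantees

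We use the following converse, proved in Appendix A.

**Lemma 4.** *If $(R,R_1,R_2)\in\mathcal R(q)$, then some $p\in\mathcal D(q)$ with $W$ constant satisfies*
$$a\le R,\qquad b=c_2\le R+R_2,\qquad c_1=d\le R+R_1+R_2 .$$
*The same holds with the two output terminals interchanged.*

Mix the two p.m.f.s of Lemma 4 with weights $\lambda$ and $1-\lambda$, and include the mixing variable in $U$. This variable is independent of $S$, so all five quantities are averaged:
$$
\begin{gathered}
a\le R,\qquad b\le R+\lambda R_2+(1-\lambda)R_1,\qquad d\le R+R_1+R_2,\\
c_1\le R+R_1+\lambda R_2,\qquad c_2\le R+R_2+(1-\lambda)R_1 .
\end{gathered}
$$
Suppose (2) holds. Then $\Delta\ge0$, and $(R',R_1',R_2')$ satisfies the first five inequalities of (1). The sixth follows by adding the second and third lines of (2). This proves the "if" part of Theorem 1.

Now suppose there is no input and, by symmetry, that $R_2\le R_1$. In Lemma 4, $Y$ and $Z$ are independent given $U$. We may therefore make $V$ constant too, which gives $a=0$ and $b=c_1=c_2=d\le K$. Then (3) implies (1). This proves the "if" part of Theorem 2.

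### B. Proof of Sharpness

We first rescale the example. Given a channel $q$, a number $s\ge1$ and a finite random variable $X_0$ of entropy $h_0$, define a channel $\hat q$ as follows. Let $S\sim q$, $X_0$ and $\Phi\sim\mathrm{Bernoulli}(1/s)$ be independent. The input is $(X_0,X)$. The outputs are $(X_0,Y)$ and $(X_0,Z)$ if $\Phi=1$. Both outputs equal $(X_0,\perp)$ if $\Phi=0$.

**Lemma 5.**

*(i) If $(R,R_1,R_2)\in\mathcal R(q)$, then $\big(h_0+h(1/s)+R/s,\ R_1/s,\ R_2/s\big)\in\mathcal R(\hat q)$.*

*(ii) If $(R',R_1',R_2')\in\mathcal S(\hat q)$, then $s\,(R'-h_0,\ R_1',\ R_2')\in\mathcal S(q)$.*

The proof is in Appendix D. Below, $k\to\infty$ through powers of 4, $s=\sqrt k$, and $G$ is the graph of Lemma 2.

*Proof of the "only if" part of Theorem 1.* By symmetry assume $R_1\ge R_2$. Let $q$ be the example with an input and with $r_j=\lfloor sR_j\rfloor+5\log k$. By Lemmas 1 and 5(i),
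$$\big(h_0+o(1),\ R_1+o(1),\ R_2+o(1)\big)\in\mathcal R(\hat q).$$
Replacing the excess key bits by message bits gives $(h_0+\varepsilon_k,R_1,R_2)\in\mathcal R(\hat q)$, where $\varepsilon_k\to0$ does not depend on $h_0$. Since $R>0$, we can choose $h_0=R-\varepsilon_k$.

The guarantee and Lemma 5(ii) now give $s(\Delta+\varepsilon_k,R_1',R_2')\in\mathcal S(q)$. Take $p\in\mathcal D(q)$ for which this triple satisfies (1) to within an additive 1. Then $a,b,c_1,c_2,d$ are all $O(s)$. Hence $\kappa=o(s)$ and $\delta=o(1)$. Pass to a subsequence along which $J/s\to j$ and $J_1/s\to j_1\ge0$. Since $\rho_1/s\to R_1$ and $\rho_2/s\to R_2$, (5) gives
$$j\ge R_2,\qquad R_2\,j+(R_1-R_2)\,j_1\ge R_1R_2.\tag{6}$$

Put $\xi_i=\Delta+R_i'-R_i$. From the definitions,
$$a+b\ge J,\qquad d\ge I(U,V,W;Y,Z),\qquad d+b\ge J+I(U,V,W;Y,Z).$$
Combining these with (1) and Lemma 3, we obtain in the limit
$$2\Delta\ge j,\qquad\xi_1\ge j_1,\qquad\xi_2\ge0,\qquad\xi_1+\xi_2\ge j,\tag{7}$$
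together with the last line of (2).

If $\xi_1\ge R_2$, then (6) and (7) give (2) with $\lambda=1$. Otherwise $0\le\xi_1<R_2$, and we take $\lambda=\xi_1/R_2$. The second line of (2) then holds with equality. Since $j_1\le\lambda R_2$, (6) gives
$$j\ge\lambda R_2+(1-\lambda)R_1 .$$
The first line of (2) follows from $2\Delta\ge j$, and the third from $\xi_2\ge j-\xi_1$. ∎

*Proof of the "only if" part of Theorem 2.* Let $\mu=\min\{R_1,R_2\}$ and fix $0<K_0<K$. Let $q$ be the no-input version with $r_1=r_2=\lfloor sK_0\rfloor+5\log k$, and take $X_0$ constant. Then $\hat q$ has no input, and
$$\big(o(1),\ K_0+o(1),\ K_0+o(1)\big)\in\mathcal R(\hat q).$$
By the "if" part, $(K_0+o(1),0,0)\in\mathcal S(\hat q)\subseteq\mathcal R(\hat q)$. Time sharing these two points with weights $\mu/K$ and $R/K$ achieves $(K_0/K)(R,\mu,\mu)+o(1)$. Since $R>0$, any $o(1)$ excess of key can be moved into the message. Hence $(R,R_1,R_2)\in\mathcal R(\hat q)$ for large $k$.

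The guarantee and Lemma 5(ii) give $s(R',R_1',R_2')\in\mathcal S(q)$. Take $p$ as in the previous proof. The first line of (5) gives $a+b\ge J\ge s(K_0-o(1))$, so $2R'\ge K_0$.

Next, $Y$ and $Z$ are independent given $(U,V)$. So the auxiliaries $((U,V),\mathrm{const},\mathrm{const})$ are admissible too, and for them $J=c_1=O(s)$. Applying (5) to them gives $c_1\ge s(K_0-o(1))$, so $R'+R_1'\ge K_0$. Likewise $R'+R_2'\ge K_0$. Finally let $K_0\uparrow K$. ∎

## Appendix A: Proof of Lemma 4

Take a sequence of codes achieving $(R,R_1,R_2)$. Let $T$ be uniform on $[n]$ and independent of everything else, and set
$$U=(M,\Theta_2,T),\qquad V=\Theta_1.$$
The law of $(U,V,S_T)$ has the form $p_{UV}\,p_{X|UV}\,p_{Y|UV}\,p_{Z|U}$. As $X^n$ is i.i.d. and independent of the keys,
$$I(U,V;X_T)\le\tfrac1nI(M,\Theta_1,\Theta_2;X^n)\le R.$$

Convergence in total variation implies that $p_{S_T}\to q$ and that $H(S_T)-\frac1nH(S^n)\to0$. So, for any variable $Q$ of the code,
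$$I(Q,T;S_T)\le H(S_T)-\tfrac1nH(S^n|Q)\le\tfrac1nH(Q)+o(1).$$
Taking $Q=(M,\Theta_2)$ and $Q=(M,\Theta_1,\Theta_2)$ gives
$$I(U;S_T)\le R+R_2+o(1),\qquad I(U,V;S_T)\le R+R_1+R_2+o(1).$$

We now bound the alphabets using Carathéodory's theorem. For each $u$, replace $p_{V|U=u}$ by a p.m.f. with at most $|\mathcal X||\mathcal Y|+2$ atoms that preserves $p_{XY|U=u}$, $H(X|V,U=u)$ and $H(X,Y|V,U=u)$. This also preserves
$$H(S|V,U=u)=H(X,Y|V,U=u)+H(Z|U=u).$$
Then replace $p_U$ by a p.m.f. with at most $|\mathcal X||\mathcal Y||\mathcal Z|+3$ atoms that preserves $p_S$, $H(X|U,V)$, $H(S|U)$ and $H(S|U,V)$. The factorisation is unchanged.

The alphabets no longer depend on $n$, so a convergent subsequence gives the required p.m.f. The same compactness covers limits of achievable triples. ∎

## Appendix B: Proof of Lemma 1

We give an exact variable-length code for blocks of $m=2^k/k^2$ symbols.

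*Keys.* The first key is the multiset formed by $m$ independent uniform elements of $\mathcal Y$. The second is the analogous multiset from $\mathcal Z$. The entropy of the $j$th key is at most
$$\log\binom{N_j+m-1}{m}\le m\log\frac{e(N_j+m)}{m}\le m(r_j+2\log k+2).$$

*Encoder.* $P_1$ privately puts each multiset in a uniformly random order. This gives uniform sequences $\tilde Y^m$ and $\tilde Z^m$, independent of each other and of $X^m$. It sets $(Y_i,Z_i)=(\tilde Y_i,\tilde Z_i)$ if this pair is allowed for $X_i$. Otherwise it draws $(Y_i,Z_i)$ uniformly from the allowed pairs. Thus $(X^m,Y^m,Z^m)\sim q^{\otimes m}$.

Call position $i$ *bad* if, for some $l\in[m]$,
$$\tilde Y_i\in X_l',\quad\text{or}\quad\tilde Z_i\in X_l'',\quad\text{or}\quad(\tilde Y_i,\tilde Z_l)\in G .$$
This has probability at most $3m\beta=3/k^2$. At the other, *good*, positions we have $(Y_i,Z_i)=(\tilde Y_i,\tilde Z_i)$.

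The message lists $(i,\tilde Y_i,\tilde Z_i,Y_i,Z_i)$ for each bad $i$. With a continuation bit, each entry takes at most $9k+1$ bits. The expected length is at most $1+3m(9k+1)/k^2\le31m/k$.

*Decoders.* $P_2$ outputs the listed $Y_i$ at the bad positions and deletes the listed $\tilde Y_i$ from its multiset. It places the remaining symbols on the good positions in a private, uniformly random order. $P_3$ does the same with its own symbols.

*Correctness.* Permute the entries of $\tilde Y^m$ among the good positions, and separately permute those of $\tilde Z^m$ among the good positions. This changes neither multiset, nor the set of bad positions, nor the entries at those positions. Therefore, given $X^m$, the keys and the message, the encoder's two orderings on the good positions are independent and uniform. The decoders reproduce this conditional law exactly.

Finally, repeat the code over many independent blocks. By the law of large numbers, any fixed message rate above $31/k$ suffices with probability tending to one. The i.i.d. keys can be generated from uniform bits, at any rate above their entropy, with vanishing total variation error [11]. ∎

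## Appendix C: Proof of Lemma 2

### 1) Choice of the graph

A *system* consists of a list of nonempty sets $A_1,A_2,\ldots\subseteq\mathcal Y$, a list of nonempty sets $B_1,B_2,\ldots\subseteq\mathcal Z$, and a set $\mathcal H$ of index pairs. Repeated sets are permitted. Its *size* and its *union* are
$$\sigma=\sum_i|A_i|+\sum_l|B_l|+|\mathcal H|,\qquad F=\bigcup_{(i,l)\in\mathcal H}A_i\times B_l .$$
Put $\Lambda=10k/\beta$.

**Lemma 6.** *There is a graph $G$ with $\beta N_1N_2$ edges such that every system with $F\cap G=\emptyset$ satisfies $|F|\le\Lambda\sigma$.*

*Proof.* The inequality is trivial unless $1\le\sigma<N_1N_2$. In that range a system can be written as a word of length $\sigma$. Use one letter for each element of each set, marking the last element of a set, and one letter for each pair in $\mathcal H$. The alphabet has at most $2N_1+2N_2+(N_1N_2)^2\le2^{9k}$ letters.

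Choose $G$ uniformly at random. A fixed $F$ with $|F|>\Lambda\sigma$ misses $G$ with probability at most $(1-\beta)^{|F|}\le e^{-10k\sigma}$. The union bound gives $\sum_{\sigma\ge1}2^{9k\sigma}e^{-10k\sigma}<1$. ∎

Fix this graph.

### 2) An inequality for all auxiliaries

**Lemma 7.** *Let $(V,W,Y,Z)\sim p_{VW}\,p_{Y|V}\,p_{Z|W}$ on finite alphabets, with $(Y,Z)\notin G$ almost surely. Suppose $p_{Y|V=v}$ is uniform on a set $A_v$ and $p_{Z|W=w}$ is uniform on a set $B_w$. Let $L(v,w)=p(v,w)/(p(v)p(w))$. Then, for every $t>0$,*
$$\mathbb E\left[\left(\frac{L(V,W)}{t}+\frac1{|A_V||B_W|}+p(Z|V)+p(Y|W)+t\,p(Y,Z)\right)^{-1}\right]\le3\Lambda.\tag{8}$$

*Proof.* We build a random system. For each $v$, take a Poisson number of copies of $A_v$, with mean $\nu_v=tp(v)/|A_v|$. For each $w$, take a Poisson number of copies of $B_w$, with mean $\nu'_w=tp(w)/|B_w|$. *Join* a copy of $A_v$ to a copy of $B_w$, that is, put the pair in $\mathcal H$, with probability
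$$\pi(v,w)=\min\{1,\ L(v,w)|A_v||B_w|/t\}.$$
All these choices are independent.

A joined pair has $p(v,w)>0$, so its rectangle misses $G$. The two sums in $\sigma$ each have mean $t$, and
$$\mathbb E|\mathcal H|=\sum_{v,w}\nu_v\nu'_w\pi(v,w)\le t.$$
By Lemma 6, $\mathbb E|F|\le3\Lambda t$.

To bound $\mathbb E|F|$ from below, give each joined pair the weight
$$\omega(v,w)=\frac{L(v,w)}{\pi(v,w)}=\max\left\{L(v,w),\ \frac t{|A_v||B_w|}\right\}.$$
Let $\Omega_{yz}$ be the total weight of the joined pairs whose rectangle contains $(y,z)$. Then $\mathbf 1\{(y,z)\in F\}$ is the sum of $\omega/\Omega_{yz}$ over those pairs.

A Poisson variable $N$ of mean $\nu$ satisfies $\mathbb E[Ng(N)]=\nu\,\mathbb E[g(N+1)]$. Applying this to both families of copies gives
$$\mathbb E|F|=\sum_{v,w:\,p(v,w)>0}\ \sum_{y\in A_v,\,z\in B_w}\nu_v\nu'_w\,\pi(v,w)\,\omega(v,w)\ \mathbb E\big[1/\Omega^{vw}_{yz}\big].$$
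Here $\Omega^{vw}_{yz}$ is the value of $\Omega_{yz}$ after adding one extra copy of $A_v$ and one of $B_w$. The two extra copies are joined to each other, and to the other copies by the usual rule.

The coefficient $\nu_v\nu'_w\pi\omega$ equals $t^2p(v,w,y,z)$. Since $\pi\omega=L$,
$$
\begin{aligned}
\mathbb E\,\Omega^{vw}_{yz}
&=\omega(v,w)+\sum_{w':\,z\in B_{w'}}\nu'_{w'}L(v,w')+\sum_{v':\,y\in A_{v'}}\nu_{v'}L(v',w)\\
&\qquad+\sum_{v':\,y\in A_{v'}}\ \sum_{w':\,z\in B_{w'}}\nu_{v'}\nu'_{w'}L(v',w')\\
&=\omega(v,w)+t\,p(z|v)+t\,p(y|w)+t^2p(y,z).
\end{aligned}
$$
Apply Jensen's inequality to $1/\Omega^{vw}_{yz}$ and use $\omega\le L+t/(|A_v||B_w|)$. This shows that $\mathbb E|F|$ is at least $t$ times the left side of (8). ∎

### 3) Four events

Let $p\in\mathcal D$. We first make the output kernels uniform. For each $(u,v)$, list the values of $p_{Y|UV}(\cdot|u,v)$ as $p_1\ge p_2\ge\cdots$. Given $(U,V)=(u,v)$, let $A$ be the set of the first $i$ symbols with probability $i(p_i-p_{i+1})$, and draw $Y$ uniformly from $A$. Generate $B$ and $Z$ from $(U,W)$ in the same way, independently. The law of $(U,V,W,Y,Z)$ is unchanged.

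Given $U=u$, Lemma 7 applies to the auxiliaries $(V,A)$ and $(W,B)$. Adjoining $A$ and $B$ does not change $p(Z|U,V)$, $p(Y|U,W)$, or the ratio
$$L=\frac{p(V,W|U)}{p(V|U)\,p(W|U)}.$$

Put $\eta=\beta/k^4$, so that $\rho_j=\log(\eta N_j)\ge1$. Define the events
$$
\begin{aligned}
\mathcal E_0&=\{|A||B|<1/\eta\}, & \mathcal E_1&=\{p(Z|U,V)>\eta\},\\
\mathcal E_2&=\{p(Y|U,W)>\eta\}, & \mathcal E_3&=\{L\,p(Y,Z|U)>\eta^2/2\}.
\end{aligned}
$$
For fixed $t$, Markov's inequality and (8) show that the five terms in (8) are all at most $\eta$ with probability at most $15\eta\Lambda=150/k^3$.

Outside an event of probability at most $\eta$, we have $p(Y,Z|U)\ge\eta/(N_1N_2)$. Suppose this holds and none of $\mathcal E_0,\dots,\mathcal E_3$ occurs. Let $t$ be the largest integer power of 2 with $t\,p(Y,Z|U)\le\eta$. Then
$$L/t\le2L\,p(Y,Z|U)/\eta\le\eta,$$
so all five terms are at most $\eta$. Also $\eta/2<t\le N_1N_2$, which leaves at most $6k$ values of $t$. A union bound over these values gives
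$$\Pr(\mathcal E_0\cup\mathcal E_1\cup\mathcal E_2\cup\mathcal E_3)\ge1-\eta-900/k^2.\tag{9}$$

We next show that $\mathcal E_0$ is rare. The rank of $Y$ in the above list is at most $|A|$. Comparing with the p.m.f. proportional to $1/\text{rank}$ gives
$$H(Y|U,V)\le\mathbb E\log|A|+\log(1+\ln N_1),$$
and similarly for $Z$. With (4), this yields
$$\mathbb E\log\frac{N_1N_2}{|A||B|}\le I(U,V,W;Y,Z)+O(\log k).$$
The variable under the expectation is nonnegative, and on $\mathcal E_0$ it is at least $\log(\eta N_1N_2)\ge k$. So Markov's inequality and (9) give, for a suitable absolute constant $C$,
$$\Pr(\mathcal E_1\cup\mathcal E_2\cup\mathcal E_3)\ge1-\delta.\tag{10}$$

### 4) From events to mutual informations

Define
$$
\begin{gathered}
\alpha=\log\big(N_1N_2\,L\,p(Y,Z|U)\big),\\
\gamma_1=\log\big(N_2\,p(Z|U,V)\big),\qquad\gamma_2=\log\big(N_1\,p(Y|U,W)\big).
\end{gathered}
$$
By (4), $\mathbb E\alpha\le J+1$ and $\mathbb E\gamma_1\le J_1+1$. Clearly $\mathbb E\,2^{-\gamma_1}\le1$.

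Condition on $U=u$ and omit $u$ from the notation. Since $Y$ and $Z$ are independent given $V$,
$$
\begin{aligned}
\mathbb E\,2^{\gamma_1-\alpha}
&\le\sum_{y,z:\,p(y,z)>0}\frac{\big[\sum_vp(v)p(y|v)p(z|v)\big]\big[\sum_wp(w)p(z|w)\big]}{N_1\,p(y,z)}\\
&\le\sum_{y,z}\frac{p(z)}{N_1}=1 .
\end{aligned}
$$
By symmetry, $\mathbb E\,2^{\gamma_2-\alpha}\le1$. Jensen's inequality therefore shows that
$$\zeta=\log\big(1+2^{-\gamma_1}+2^{\gamma_1-\alpha}+2^{\gamma_2-\alpha}\big)\ge0$$
has mean at most 2.

Put $\bar\alpha=\alpha+2\zeta$ and $\bar\gamma=\gamma_1+\zeta$. Then $\mathbb E\bar\alpha\le J+5$ and $\mathbb E\bar\gamma\le J_1+3$. Moreover, $\bar\alpha\ge\bar\gamma\ge0$ and $\bar\alpha\ge\gamma_2$ always hold. Consequently:

- on $\mathcal E_1$, $\ \bar\alpha\ge\bar\gamma\ge\rho_2$;
- on $\mathcal E_2$, $\ \bar\alpha\ge\rho_1$;
- on $\mathcal E_3$, $\ \bar\alpha\ge\rho_1+\rho_2-1\ge\rho_1$.

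In each case
$$\bar\alpha\ge\rho_2\qquad\text{and}\qquad\rho_2\bar\alpha+(\rho_1-\rho_2)\bar\gamma\ge\rho_1\rho_2 .$$
Both left sides are nonnegative everywhere. Taking expectations and using (10) proves (5). ∎

## Appendix D: Proof of Lemma 5

(i) $P_1$ compresses $X_0^n$, and privately draws and compresses $\Phi^n$. It then runs a code for $q$ of length $\lceil n(1/s+\varepsilon)\rceil$ on the positions with $\Phi_i=1$, padded with privately drawn inputs. With probability tending to one, these positions fit in the block. Let $\varepsilon\to0$.

(ii) Take $\hat p\in\mathcal D(\hat q)$ and mark its five quantities with hats. The pair $Q=(X_0,\Phi)$ is a function of either output. The outputs are independent given $(U,V)$, so $Q$ is a function of $(U,V)$. Likewise it is a function of $(U,W)$. Therefore the conditional law of $\big((U,X_0),V,W,S\big)$ given $\Phi=1$ is a p.m.f. $p\in\mathcal D(q)$.

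We have
$$I(V;W|U)=H(Q|U)+I(V;W|U,Q).$$
Expand every other mutual information by the chain rule, conditioning first on $X_0$ and then on $\Phi$. Discard the nonnegative terms that involve $\Phi$ alone or the event $\Phi=0$. Since $X_0$ is independent of $S$ given $\Phi=1$, we obtain
$$
\begin{aligned}
\hat a&\ge h_0+H(X_0|U)+a/s, & \hat b&\ge I(U;X_0)+b/s,\\
\hat d&\ge h_0+H(X_0|U)+d/s, & \hat c_j&\ge h_0+c_j/s .
\end{aligned}
$$
Now $H(X_0|U)+I(U;X_0)=h_0$. So if $(R',R_1',R_2')$ satisfies (1) for $\hat p$, then $s(R'-h_0,R_1',R_2')$ satisfies (1) for $p$. The claim extends to the closures by continuity. ∎
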